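# Non-Stationary Restless Bandits Pay for the Drift of K Arms, Not N

Claude

*Autonomous unpublished manuscript*

## Abstract

Variation budgets for restless multi-armed bandits (RMABs) add up the drift of all $N$ arms, although only $K$ arms can be activated at a time. We ask how much of this drift affects decisions. We introduce a distance $d_K$ between models and prove that it is the modulus of continuity of the optimal action gaps, up to factors that depend only on the discount. When nonzero transition probabilities are at least $p_{\min}$, it is bounded by the drift of the $\lceil K/p_{\min}\rceil$ fastest arms.

If the model travels a total distance $D$, the minimax regret against the exact hard-budget optimum is $\widetilde\Theta(\sqrt{NKT}+(NKD)^{1/3}T^{2/3})$. Under a coverage condition, drift of the passive kernels costs only $\widetilde\Theta((K^2D)^{1/3}T^{2/3})$, which contains no power of $N$. This coverage condition cannot be dropped.

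## 1 Introduction

In an RMAB, a planner observes $N$ independent controlled Markov chains and activates at most $K$ of them at each step. In applications such as health outreach, $N$ is much larger than $K$, and a single cause, such as the season, can change the dynamics of every arm at once.

Hung, Hsieh and Wang [1] model such changes by a variation budget $B$ that is summed over arms. They also assume a lower bound $p_{\min}$ on nonzero transition probabilities. A change shared by the population is counted $N$ times in their budget. In bandits without states, by contrast, only the largest change at each step is counted [3].

There are reasons to think that restless arms require the sum. Idle arms earn rewards, and they influence today's decision because they will compete for tomorrow's activations. A shift of size $v$ in every arm can move the optimal value by order $Nv$. It can also make the two joint kernels nearly singular once $v\gg N^{-1/2}$. This leads to our question:

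> *When all $N$ arms drift but only $K$ can be activated, how much of the drift must a learner pay for?*

We answer it with matching upper and lower bounds. The answer rests on two ideas.

- **A budget-aware distance.** Changing every transition probability by a relative amount $\eta$ changes the optimal action gaps by $O(K\eta)$, for any $N$. Only the change in excess of this relative amount adds up over arms.
- **Narrowed confidence bonuses.** For the same reason, a learner need not be optimistic about small relative estimation errors. It can use a bonus of order $1/n$ after $n$ samples, and no bonus on the passive kernels of well-observed arms.

Suppose that all arms drift at the same speed, with total variation $v$ each. For fixed $p_{\min}$, discount and state space, the drift terms compare as follows, up to logarithms.

| Result | Benchmark | Drift term |
|---|---|---|
| Hung et al. [1] | Lagrangian relaxation | $N^{9/4}v^{1/4}T^{3/4}$ |
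| Shisher et al. [2] | Lagrangian relaxation, episodic | $N\,v^{1/3}T^{2/3}$ |
| Theorem 5.3(a) | exact optimum | $N^{1/3}K^{2/3}v^{1/3}T^{2/3}$ |
| Theorem 5.3(b), passive drift with coverage | exact optimum | $K\,v^{1/3}T^{2/3}$ |

The regret notions differ, so the table compares rates and not identical quantities. The last two rows are optimal. The third is also the rate for choosing $K$ of $N$ stateless arms.

## 2 Related Work

**Offline RMABs.** The model is due to Whittle [4], and exact planning is PSPACE-hard in general [5]. Linear programs give near-optimal policies for large systems [6, 7]. Our structural lemma lets one system imitate another on the arms where they agree, in the spirit of the virtual-advice policy of [8]. Subtracting the all-passive value is a form of reward shaping [9].

The regularity that we obtain is the one-sided Lipschitz condition associated with Talagrand's convex distance [10], and we exploit it by coupling, as Marton does [11]. Our comparison of two distributions, and the clipping step in Lemma A.3, are borrowed from approximate differential privacy [12].

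**Online learning in MDPs and bandits.** Restarting under a variation budget and block lower bounds go back to [3], and [13] treats stateless semi-bandits. General methods for drifting MDPs [14, 15] measure changes of the full kernel or of policy values. For an RMAB both quantities can grow with $N$. Our regret follows Liu and Su [16]. Bonuses of order $1/n$ appear in [17], and treating well-sampled transitions as known appears in [18].

Agarwal et al. [19] weight the estimation error of each item by its probability of being probed. Their unprobed items are hidden, whereas idle arms are observed and can influence the policy.

**Online learning in RMABs.** The stationary bounds of [20, 21] grow at least linearly in $N$. Piecewise-stationary arms are studied in [22]. The closest works are [1], which states a bound $\widetilde O(N^2B^{1/4}T^{3/4})$, and [2], which obtains $\sum_i\widetilde O(V_i^{1/3}T^{2/3})$ for per-arm budgets $V_i$. Both charge for every arm. We know of no earlier regret bound for controlled restless arms whose drift term avoids this sum.

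## 3 Problem Statement

### 3.1 Non-Stationary Restless Bandits

Each arm has a state space $\mathcal S$ of size $S$, actions $0$ (passive) and $1$ (active), and known rewards $R_i(s,a)\in[0,1]$. A *row* is a triple $x=(i,s,a)$. A *model* $P$ assigns a distribution $P_x$ on $\mathcal S$ to each row.

The models $P_1,\dots,P_T$ are unknown and fixed in advance. At step $t$ the learner sees $\mathbf s_t\in\mathcal S^N$ and chooses $\mathbf a_t\in\{0,1\}^N$ with at most $K\le N$ ones. The arms then move independently under $P_t$. There are no resets.

We write $R(\mathbf s,\mathbf a)=\sum_iR_i(s_i,a_i)$. The expectation of $f$ at the next joint state under $P$ is $\mathbf Pf(\mathbf s,\mathbf a)$. The discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$.

**Variation budgets.** The budget of [1] is $B=\sum_{t<T}\sum_iB_{t,i}$, where $B_{t,i}$ is the largest $\ell_1$ change of a row of arm $i$ between steps $t$ and $t+1$.

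For distributions $\mu,\nu$ and $\eta\ge0$, define
$$\delta^+_\eta(\mu,\nu)=\sum_y\big((1-\eta)\mu(y)-\nu(y)\big)_+,\qquad \delta_\eta(\mu,\nu)=\delta^+_\eta(\mu,\nu)+\delta^+_\eta(\nu,\mu).$$
This is what remains of $\|\mu-\nu\|_1$ after relative changes of size $\eta$ are ignored. Our distance is
$$d_K(P,P')=\min_{\eta\ge0}\Big\{K\eta+\sum_{i=1}^N\max_{s,a}\delta_\eta\big(P_{i,s,a},P'_{i,s,a}\big)\Big\}.\tag{1}$$
Let $D=\sum_{t<T}d_K(P_t,P_{t+1})$. The *passive drift* $D_0$ and the *active drift* $D_1$ are defined in the same way, with the maximum in (1) restricted to $a=0$ or $a=1$. Then $\max(D_0,D_1)\le D\le D_0+D_1$.

**Lemma 3.1.** *The function $d_K$ is a metric, and $D\le\min(B,KT)$. If all nonzero transition probabilities are at least $p_{\min}$, then $d_K(P_t,P_{t+1})$ is at most the sum of the $\lceil K/p_{\min}\rceil$ largest numbers among $B_{t,1},\dots,B_{t,N}$. In particular,*
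$$D\le\lceil K/p_{\min}\rceil\sum_{t<T}\max_iB_{t,i}.$$

The proof is in Appendix A, and it applies equally to $D_0$ and $D_1$.

### 3.2 Optimal Policy and Regret

Let $V_P$ and $Q_P$ be the optimal discounted value functions of model $P$ under the hard budget. The *gap* of a feasible action is $\Delta_P(\mathbf s,\mathbf a)=V_P(\mathbf s)-Q_P(\mathbf s,\mathbf a)$. We define
$$\operatorname{Reg}(T)=\mathbb E\sum_{t=1}^T\Delta_{P_t}(\mathbf s_t,\mathbf a_t).$$
As in [1], the benchmark freezes the current model and starts from the learner's current state. Here, however, both the learner and the benchmark obey the budget at every step.

**Remark 3.2.** Freezing does not affect our rates. Put $P_t=P_T$ for $t>T$, and let $V^\circ_t$ be the optimal value for a planner who knows $P_t,P_{t+1},\dots$. Appendix B shows that, however the learner continues after step $T$,
$$\mathbb E\sum_{t=1}^T\Big(V_t^\circ(\mathbf s_t)-\sum_{h\ge0}\gamma^hR(\mathbf s_{t+h},\mathbf a_{t+h})\Big)\le H\operatorname{Reg}(T)+10H^5D+2KH^4.\tag{2}$$
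Since $D\le(K^2D)^{1/3}T^{2/3}$, our upper bounds also hold for this dynamic regret, up to powers of $H$.

## 4 Methodology

The algorithm has a tolerance $\varepsilon\in(0,1)$ and two window lengths $W_0$ and $W_1$, where $W_0$ divides $W_1$. It also takes sets $E_i\subseteq\mathcal S^2$ that contain every passive transition that arm $i$ can ever make. The choice $E_i=\mathcal S^2$ is always valid. Put
$$\iota=\ln(5N^2S^2T^3),\qquad m=\lceil\iota/\varepsilon^2\rceil.$$

### 4.1 Separate Windows for Passive and Active Rows

Time is divided into *short epochs* of length $W_0$ and *long epochs* of length $W_1$. A *period* of a row is a short epoch if the row is passive, and a long epoch if it is active.

Arm $i$ is *settled* in a short epoch if it made every passive transition in $E_i$ at least $m$ times during the previous short epoch. No arm is settled in the first epoch.

The passive rows of a settled arm are estimated by their empirical distributions over the previous short epoch. Every other row $x$ is estimated from its first $n_x$ samples in its current period. Here $n_x$ is the largest power of two not exceeding the number of samples so far. If there are no samples, then $n_x=0$ and the estimate is uniform. We call an increase of $n_x$ a *refresh*, and denote the estimated model by $\widehat P$.

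### 4.2 Narrowed Bonuses and Policy Optimization

Passive rows of settled arms receive the bonus $b_x=0$. Every other row receives
$$b_x=H\min\Big\{1,\frac{S\iota}{\varepsilon n_x}\Big\},\tag{3}$$
read as $H$ when $n_x=0$.

**Algorithm 1.** For $t=1,\dots,T$:

1. If a short epoch begins, determine the settled arms and restart the passive counts. If a long epoch begins, also restart the active counts.
2. Form $\widehat P$ and $b$.
3. Play an optimal action at $\mathbf s_t$ for the stationary budget-$K$ RMAB with model $\widehat P$ and rewards $R+b$.
4. Record the transitions of all arms.

**Remark 4.1.** Step 3 is an ordinary offline planning problem. A planner whose action has expected gap at most $\xi$ in that problem adds $\xi T$ to our bounds. Appendix F gives a polynomial-time planner with $\xi=4H^3\sqrt K$.

## 5 Theoretical Analysis

### 5.1 Main Results

Throughout, $c$ and $C$ are positive absolute constants. The first theorem shows that $d_K$ is the right distance.

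**Theorem 5.1.**

*(a) All models $P,P'$ satisfy $\|\Delta_P-\Delta_{P'}\|_\infty\le6H^3d_K(P,P')$.*

*(b) Let $\mu_1,\dots,\mu_n$ and $\nu_1,\dots,\nu_n$ be any distributions on a finite set. There are models $P,P'$ with $n+K$ arms and common rewards such that*
$$\|\Delta_P-\Delta_{P'}\|_\infty\ge\gamma^2d_K(P,P')/8.$$
*The two models agree except at one state, from which arm $i\le n$ moves according to $\mu_i$ in $P$ and according to $\nu_i$ in $P'$.*

Part (b) also explains the role of $p_{\min}$. If a transition probability of every arm moves from $0$ to $K/N$, then $d_K=K$, although the $K$ largest changes sum to only $2K^2/N$. Changes in rare transitions do add up over arms.

The sharper regret bounds use the following condition.

**Assumption 5.2 (passive coverage).** There is an integer $\ell$ with the following property. If arm $i$ is left passive for $\ell$ steps, starting from any state and time, then it makes any given transition in $E_i$ with probability at least $1/2$.

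If all passive probabilities are at least $p$, one can take $\ell=2\lceil p^{-2}\rceil$. If $E_i$ is strongly connected and its transitions have probability at least $p$, one can take $\ell=S\lceil p^{-S}\rceil$.

**Theorem 5.3.** *Let $A=CH^3S^2\iota^2$. Given the drifts, or upper bounds on them, Algorithm 1 can be tuned to satisfy the following.*

*(a) With no further assumption,*
$$\operatorname{Reg}(T)\le A\big(\sqrt{NKT}+(NKD)^{1/3}T^{2/3}\big).$$

*(b) Under Assumption 5.2,*
$$\operatorname{Reg}(T)\le A\ell\big(\sqrt{NKT}+(K^2D_0+NKD_1)^{1/3}T^{2/3}\big).$$

*(c) Suppose also that the active rows are constant and known, and are used with zero bonus. Then*
$$\operatorname{Reg}(T)\le A\ell\,\big(K^2(D_0+K)\big)^{1/3}T^{2/3}.$$

Part (c) covers, for example, arms that are reset by activation. In that case all $N$ passive kernels may be different, unknown and drifting, yet the entire regret is polylogarithmic in $N$.

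**Theorem 5.4.** *Let $N\ge64K$, and fix bounds $D_0,D_1\ge0$ on the passive and active drift. For every learner, there are instances within these bounds, with $p_{\min}\ge1/4$, of each of the following kinds.*

*(a) The arms have two states, Assumption 5.2 holds with $\ell=32$, and*
$$\operatorname{Reg}(T)\ge c\gamma^2\min\big\{KT,\ \sqrt{NKT}+(K^2D_0+NKD_1)^{1/3}T^{2/3}\big\}.$$
*The term in $D_0$ persists when the active rows are constant and known.*

*(b) The arms have four states, the active rows are constant and known, and*
$$\operatorname{Reg}(T)\ge c\gamma^2\min\big\{KT,\ (NKD_0)^{1/3}T^{2/3}\big\}.$$

Every learner has regret at most $2KH^2T$, by Lemma 5.5 below. Thus Theorem 5.3 is optimal in $N$, $K$, $T$ and the drifts, up to logarithms, with $D_0\ge K$ required in part (c). Theorem 5.4(b) shows that without coverage, passive drift is as expensive as active drift.

### 5.2 Proof Sketch

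We subtract the value of never activating any arm. This baseline is of order $N$, but it does not affect gaps. What remains is a function in which each joint state gives the arms a total weight of only $O(K)$. A coupling then turns relative errors in all arms into an error of order $K\eta$, which gives Theorem 5.1(a).

The bonus (3) is too small to guarantee optimism for the true model. We therefore construct an intermediate model $M$ that is close to the truth in $d_K$ and for which the bonus is optimistic. Theorem 5.1 transfers the gaps from $M$ to the true model.

One difficulty remains. The excess optimism can be of order $N$, and it must telescope along the true dynamics, not along those of $M$. It is nonnegative, so discounting absorbs a small relative error in its expectation.

Finally, only frequently activated arms can be unsettled. Restarting the passive estimates therefore costs as much as relearning $O(K\ell)$ arms.

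### 5.3 The Gain over Passivity

Let $\mathcal C(L)$ be the set of functions $f:\mathcal S^N\to\mathbb R$ with the following property. For every $\mathbf s$ there are weights $w_i(\mathbf s)\in[0,L]$, with $\sum_iw_i(\mathbf s)\le KL$, such that
$$f(\mathbf s)-f(\mathbf s')\le\sum_{i:\,s_i\ne s_i'}w_i(\mathbf s)\qquad\text{for all }\mathbf s'.$$

Consider a model $P$ with per-arm rewards $r_i\in[0,\rho]$ and optimal value functions $V,Q$. Let $U_i\in[0,\rho H]$ be the value of leaving arm $i$ passive forever. Define
$$g_i(s)=r_i(s,1)+\gamma P_{i,s,1}U_i-U_i(s),\qquad G=V-\sum_iU_i,\qquad F=Q-\sum_iU_i.$$
Then $|g_i|\le\rho H$, and the Bellman equation becomes
$$F(\mathbf s,\mathbf a)=\sum_ia_ig_i(s_i)+\gamma\mathbf PG(\mathbf s,\mathbf a),\qquad G(\mathbf s)=\max_{\mathbf a}F(\mathbf s,\mathbf a).\tag{4}$$

**Lemma 5.5.** *We have $G\in\mathcal C(\rho H^2)$ and $0\le G\le K\rho H^2$. Every gap is at most $2K\rho H^2$.*

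*Proof.* The numerical bounds follow from (4), because the idle action is feasible and $|\sum_ia_ig_i|\le K\rho H$.

The set $\mathcal C(\rho H^2)$ is closed and contains $0$. It therefore suffices to show that the Bellman operator $\mathcal T$ of (4) preserves it.

Let $f$ have weights $w$. Let $\mathbf a$ attain $\mathcal Tf(\mathbf s)$, and let $X$ be the resulting next state. Given $\mathbf s'$, put $I=\{i:s_i\ne s_i'\}$. At $\mathbf s'$, copy $\mathbf a$ outside $I$ and leave the arms in $I$ passive. This action is feasible, and its next state can be coupled to agree with $X$ outside $I$. Hence
$$\mathcal Tf(\mathbf s)-\mathcal Tf(\mathbf s')\le\sum_{i\in I}\big(\rho Ha_i+\gamma\,\mathbb Ew_i(X)\big).$$
The summands do not depend on $\mathbf s'$. Each is at most $\rho H+\gamma\rho H^2=\rho H^2$, and their sum over all arms is at most $K\rho H^2$. ∎

**Lemma 5.6.** *For $f\in\mathcal C(L)$, product laws $\mu=\bigotimes_i\mu_i$ and $\nu=\bigotimes_i\nu_i$, and $\eta\ge0$,*
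$$|\mathbb E_\mu f-\mathbb E_\nu f|\le L\Big(K\eta+\sum_i\delta_\eta(\mu_i,\nu_i)\Big).$$

*Proof.* Couple $X\sim\mu$ and $Y\sim\nu$ by independent maximal couplings of their coordinates. Then
$$\Pr(Y_i\ne X_i\mid X)=\Big(1-\frac{\nu_i(X_i)}{\mu_i(X_i)}\Big)_+\le\eta+\Big(1-\eta-\frac{\nu_i(X_i)}{\mu_i(X_i)}\Big)_+.$$
Multiply by $w_i(X)$, sum over $i$, and take expectations. The first term contributes at most $KL\eta$. The second contributes at most $L\sum_i\delta^+_\eta(\mu_i,\nu_i)$. This bounds $\mathbb E_\mu f-\mathbb E_\nu f$, and the other direction is symmetric. ∎

Appendix B derives Theorem 5.1(a) from these two lemmas.

### 5.4 Regret Substitution

We write $\mathrm{TV}$ for total variation distance and $b(\mathbf s,\mathbf a)=\sum_ib_{i,s_i,a_i}$.

**Lemma 5.7.** *Let $\widehat P$, $M$ and $P$ be models, and suppose that $H\cdot\mathrm{TV}(\widehat P_x,M_x)\le b_x\le H$ for every row $x$. Let $\widehat V$ and $\widehat\Delta$ be the optimal value and the gaps of $(\widehat P,R+b)$. Put $\Phi=\widehat V-V_M$.*

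*(i) If at most $n$ arms have a nonzero passive bonus, then $0\le\Phi\le2H^2n+2KH^3$.*

*(ii) If $d=d_K(M,P)\le K/H$, then for every $\mathbf s$ and every feasible $\mathbf a$,*
$$\Delta_P(\mathbf s,\mathbf a)\le\widehat\Delta(\mathbf s,\mathbf a)+\mathbf P\Phi(\mathbf s,\mathbf a)-\Phi(\mathbf s)+3Hb(\mathbf s,\mathbf a)+11H^3d.$$

The proof is in Appendix C.

### 5.5 Counting Unsettled Arms

**Lemma 5.8.** *Let Assumption 5.2 hold and let $W_0=8\ell m$. With probability at least $1-NS^2Te^{-\iota}$, every short epoch after the first has at most $8K\ell$ unsettled arms.*

*Proof.* Fix an arm $i$, a transition in $E_i$, and a complete short epoch. Split the epoch into $8m$ pieces of length $\ell$. Call a piece successful if, during it, the arm is activated or makes the transition passively.

Until its first activation in a piece, the arm can be coupled with an all-passive run. Each piece is therefore successful with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, at least $2m$ pieces succeed, except with probability $e^{-m}\le e^{-\iota}$. Take a union bound over arms, transitions and epochs.

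On the resulting event, an arm activated at most $m$ times is settled in the next epoch. At most $KW_0/m=8K\ell$ arms are activated more often. ∎

Appendix D combines these lemmas to prove Theorem 5.3. Appendix E proves Theorem 5.4.

## 6 Limitations

The sublinear bounds require accurate planning. Our polynomial-time version has an additional error of order $\sqrt K$ per step. The tuning uses bounds on the drift, and we have not optimized the dependence on $H$, $S$ or $\ell$.

Our theorems concern the hard-budget optimum and do not bound the Lagrangian regret of [1]. They also use the freedom to activate fewer than $K$ arms.

Without $p_{\min}$, the gaps can depend on the summed drift. We have not determined whether the regret must then exceed the stateless rate for the budget $\sum_t\max_iB_{t,i}$.

## 7 Conclusion

The activation budget limits how strongly drift can affect the decisions in an RMAB. Relative changes are paid for $K$ times, and only the excess is summed over arms. Measuring drift in this way gives the minimax regret against the exact optimum. When idle arms reveal their own dynamics, tracking the passive kernels of the whole population costs, up to logarithms, as much as tracking $O(K)$ arms.

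## Appendix A: Useful Lemmas

**Lemma A.1.** *The quantity $\delta_\eta(\mu,\nu)$ is nonincreasing in $\eta$, zero for $\eta\ge1$, and convex in $(\mu,\nu)$. Moreover,*
$$\mathrm{TV}(\mu,\nu)\le\eta+\delta_\eta(\mu,\nu),\qquad\delta_{\eta+\eta'}(\mu,\omega)\le\delta_\eta(\mu,\nu)+\delta_{\eta'}(\nu,\omega).$$

*Proof.* The first three claims are immediate. The first inequality follows by summing $(\mu-\nu)_+\le\eta\mu+((1-\eta)\mu-\nu)_+$.

For the second we may assume $\eta+\eta'\le1$. Pointwise,
$$(1-\eta-\eta')\mu-\omega\le(1-\eta')\big((1-\eta)\mu-\nu\big)+\big((1-\eta')\nu-\omega\big).$$
Take positive parts and sum. Then add the corresponding inequality in the reverse direction. ∎

*Proof of Lemma 3.1.* Lemma A.1 gives the triangle inequality, and the other metric axioms are immediate. Taking $\eta=0$ in (1) gives $D\le B$, and taking $\eta=1$ gives $D\le KT$.

Let $k=\lceil K/p_{\min}\rceil$, and let $\theta$ be the $k$-th largest $B_{t,i}$, with $\theta=0$ if $k>N$. Take $\eta=\theta/p_{\min}$. Whenever two corresponding entries differ, the larger is at least $p_{\min}$. So corresponding rows $\mu,\nu$ of arm $i$ satisfy
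$$\delta_\eta(\mu,\nu)=\sum_y\big(|\mu(y)-\nu(y)|-\eta\max\{\mu(y),\nu(y)\}\big)_+\le\sum_y\big(|\mu(y)-\nu(y)|-\theta\big)_+\le(B_{t,i}-\theta)_+.$$
Thus $d_K(P_t,P_{t+1})\le k\theta+\sum_i(B_{t,i}-\theta)_+$, which is the sum of the $k$ largest changes. ∎

**Lemma A.2.** *Suppose that per-arm rewards lie in $[0,\rho]$. Changing the state, rows or rewards of one arm changes the optimal value $V$ by at most $\rho H$. Consequently, for product laws,*
$$|\mathbb E_\mu V-\mathbb E_\nu V|\le\rho H\sum_i\mathrm{TV}(\mu_i,\nu_i).$$

*Proof.* Let $V^{-i}$ be the optimal value with arm $i$ deleted. A feasible action stays feasible when arm $i$ is deleted, or is added as a passive arm. Value iteration therefore preserves the bounds $V^{-i}\le V\le V^{-i}+\rho H$. The function $V^{-i}$ does not depend on arm $i$, which proves the first claim. For the second, change one marginal at a time. ∎

**Lemma A.3.** *Let $\hat p,\bar p$ be distributions on $\mathcal S$. Clip each $\hat p(y)$ to the interval $[(1-\varepsilon)\bar p(y),(1+\varepsilon)\bar p(y)]$, and normalize the result to a distribution $q$. Then $\delta_{2\varepsilon}(q,\bar p)=0$. If $|\hat p-\bar p|\le\varepsilon\bar p+\beta$ pointwise, then also $\mathrm{TV}(q,\hat p)\le S\beta$.*

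*Proof.* Let $\tilde q$ be the clipped vector and $z\in[1-\varepsilon,1+\varepsilon]$ its total mass. Each of $q$ and $\bar p$ is pointwise at least $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$ times the other. This gives the first claim.

For the second, $\|\tilde q-\hat p\|_1\le S\beta$ and $\|q-\tilde q\|_1=|1-z|\le S\beta$. ∎

**Lemma A.4.** *With probability at least $1-4NS^2T^2e^{-\iota}$, the following holds for every row and every time interval in which that row is visited $n\ge1$ times. If $\hat p$ is the empirical next-state distribution and $\bar p$ is the average of the true rows at those visits, then*
$$|\hat p(y)-\bar p(y)|\le\varepsilon\bar p(y)+\frac{\iota}{\varepsilon n}\qquad\text{for all }y.$$

*Proof.* Fix a row, an interval and a state $y$. Let $X_t$ indicate a visit at step $t$ that is followed by $y$. Let $p_t$ be its mean given the history through $\mathbf a_t$. For $\lambda=\pm\varepsilon$, the conditional expectation of $e^{\lambda(X_t-p_t)}$ is at most
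$$\exp\big(p_t(e^\lambda-1-\lambda)\big)\le e^{\varepsilon^2p_t}.$$
Markov's inequality for the resulting supermartingales gives $|\sum_t(X_t-p_t)|\le\varepsilon\sum_tp_t+\iota/\varepsilon$, except with probability $2e^{-\iota}$. Take a union bound and divide by $n$. ∎

## Appendix B: Proof of Theorem 5.1

**Part (a).** We compare $P$ with an arbitrary sequence of models $P'_0,P'_1,\dots$. Put $d_h=d_K(P,P'_h)$. Define $U'_{h,i}$, $g'_{h,i}$, $F'_h$ and $G'_h$ as in Section 5.3, for the time-varying problem started at stage $h$. They satisfy
$$F'_h=\sum_ia_ig'_{h,i}+\gamma\mathbf P'_hG'_{h+1},\qquad G'_h=\max_{\mathbf a}F'_h.$$

Let $\tau_{h,i}$ be the largest total variation distance between corresponding rows of arm $i$ in $P$ and $P'_h$. By Lemma A.1, the sum of $\tau_{h,i}$ over any $K$ arms is at most $d_h$.

Consider the value of taking one prescribed action on arm $i$ at stage $h$ and then staying passive. Its recursion shows that it differs between the two problems by at most $H\sum_{k\ge0}\gamma^k\tau_{h+k,i}$. Since $g_i$ is a difference of two such values,
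$$\|g'_{h,i}-g_i\|_\infty\le2H\sum_{k\ge0}\gamma^k\tau_{h+k,i}.$$

Next write
$$F'_h-F=\sum_ia_i(g'_{h,i}-g_i)+\gamma(\mathbf P'_h-\mathbf P)G+\gamma\mathbf P'_h(G'_{h+1}-G).$$
Lemmas 5.5 and 5.6 bound the middle term by $H^2d_h$. Hence
$$\|F'_h-F\|_\infty\le2H\sum_{k\ge0}\gamma^kd_{h+k}+H^2d_h+\gamma\|F'_{h+1}-F\|_\infty.$$
All these functions are uniformly bounded, so we may iterate. The stage-zero gaps $\Delta'_0=G'_0-F'_0$ therefore satisfy
$$\|\Delta'_0-\Delta_P\|_\infty\le2\sum_{h\ge0}\gamma^h\big(2H(h+1)+H^2\big)d_h.\tag{5}$$
For the constant sequence $P'_h=P'$, the right side equals $6H^3d_K(P,P')$. ∎

**Proof of (2).** Let $\Delta_t^\circ$ be the gaps associated with $V_t^\circ$. Apply (5) with $P=P_t$ and $P'_h=P_{t+h}$. The triangle inequality gives $\sum_td_K(P_t,P_{t+h})\le hD$. Since $\sum_hh\gamma^h\le H^2$ and $\sum_hh(h+1)\gamma^h\le2H^3$,
$$\sum_t\|\Delta_t^\circ-\Delta_{P_t}\|_\infty\le10H^4D.$$
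By telescoping, the $t$-th term on the left of (2) has expectation $\sum_h\gamma^h\,\mathbb E\Delta^\circ_{t+h}(\mathbf s_{t+h},\mathbf a_{t+h})$. After summing over $t$, each step up to $T$ has weight at most $H$. The later steps have total weight at most $H^2$ and gaps at most $2KH^2$. ∎

**Part (b).** Define
$$d=\min_{\eta\ge0}\Big\{K\eta+\sum_i\delta_\eta(\mu_i,\nu_i)\Big\},\qquad d^+=\min_{\eta\ge0}\Big\{K\eta+\sum_i\delta^+_\eta(\mu_i,\nu_i)\Big\}.$$
Define $d^-$ by exchanging $\mu$ and $\nu$ in $d^+$. Using the larger of the two minimizers shows that $d\le d^++d^-$. By symmetry we may assume $d^+\ge d/2$.

Linear programming duality gives
$$d^+=\max\Big\{\sum_{i,y}w_i(y)\big(\mu_i(y)-\nu_i(y)\big):\ 0\le w\le1,\ \sum_{i,y}w_i(y)\mu_i(y)\le K\Big\}.$$
Choose a maximizer that vanishes wherever $\mu_i(y)\le\nu_i(y)$.

Add states $o,o',o'',\star,\dagger$ to the given finite set. The only nonzero reward is $R_i(\star,1)=1$. Both $\star$ and $\dagger$ always lead to $\dagger$. The other transitions are as follows.

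- Arm $i\le n$ starts at $o$. Whatever the actions, it moves to $y\sim\mu_i$ in $P$, or to $y\sim\nu_i$ in $P'$. It then moves to $\star$ with probability $w_i(y)/2$, and otherwise to $\dagger$.
- Each of the other $K$ arms starts at $o'$. If activated there, it moves to $o''$ and then to $\star$. Otherwise it moves to $\dagger$.

All unspecified rows are the same in both models, so $d_K(P,P')=d$.

Rewards are available only after exactly two transitions. Activating the last $K$ arms at the start attains the optimal value $\gamma^2K$. The idle action therefore has gap $\gamma^2(K-\mathbb E\min\{K,Z\})$, where $Z$ counts the arms $i\le n$ that reach $\star$.

Let $q_i$ and $q_i'$ be the probabilities that arm $i$ reaches $\star$ under $P$ and $P'$. Then
$$q_i\ge q_i',\qquad\sum_iq_i\le K/2,\qquad\sum_i(q_i-q_i')=d^+/2.$$
The derivative of $\mathbb E\min\{K,Z\}$ in the $i$-th probability is the chance that fewer than $K$ of the other arms counted by $Z$ reach $\star$. By Markov's inequality, this is at least $1/2$ along the segment from $q'$ to $q$. The two gaps thus differ by at least $\gamma^2d^+/4\ge\gamma^2d/8$. ∎

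## Appendix C: Proof of Lemma 5.7

**Part (i).** Lemma A.2 gives $|(\widehat{\mathbf P}-\mathbf M)V_M|\le b$. The Bellman operator of $(\widehat P,R+b)$ therefore maps $V_M$ to a function that is at least $V_M$. By monotonicity, $\Phi\ge0$.

The per-arm rewards $R+b$ lie in $[0,2H]$. Applying the decomposition of Section 5.3 to both problems, write
$$\Phi(\mathbf s)=\sum_iu_i(s_i)+\widehat G(\mathbf s)-G_M(\mathbf s),\qquad u_i=\widehat U_i-U_{M,i}.$$
The same monotonicity argument for a single passive arm gives $0\le u_i\le2H^2$. If arm $i$ has no passive bonus, its passive rows agree in $\widehat P$ and $M$, so $u_i=0$. Finally, Lemma 5.5 gives $0\le\widehat G\le2KH^3$ and $0\le G_M\le KH^2$. This proves (i).

**Part (ii).** Fix $(\mathbf s,\mathbf a)$ and omit it from the notation. By the definition of the gaps, followed by Lemma A.2 with $\rho=2H$,
$$\Delta_M=\widehat\Delta-\Phi(\mathbf s)+b+\gamma(\widehat{\mathbf P}-\mathbf M)\widehat V+\gamma\mathbf M\Phi\le\widehat\Delta-\Phi(\mathbf s)+3Hb+\gamma\mathbf M\Phi.\tag{6}$$

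Write $d=K\eta+\sum_i\delta_i$, where $\eta$ attains the minimum in (1) and $\delta_i$ is the term of arm $i$. The hypothesis $d\le K/H$ gives $\eta\le1-\gamma$. Since $\Phi\ge0$,
$$\gamma\mathbf M\Phi\le(1-\eta)\mathbf M\Phi=\sum_i(1-\eta)\mathbf Mu_i+\mathbf M(\widehat G-G_M)+\eta\,\mathbf M(G_M-\widehat G).$$
We bound the three terms in turn.

- Because $0\le u_i\le2H^2$, we have $(1-\eta)\mathbf Mu_i\le\mathbf Pu_i+2H^2\delta_i$.
- Because $\widehat G\in\mathcal C(2H^3)$ and $G_M\in\mathcal C(H^2)$, Lemma 5.6 gives $\mathbf M(\widehat G-G_M)\le\mathbf P(\widehat G-G_M)+3H^3d$.
- The last term is at most $\eta KH^2$.

Together these give $\gamma\mathbf M\Phi\le\mathbf P\Phi+5H^3d$. Substitute this into (6), and use $\Delta_P\le\Delta_M+6H^3d$ from Theorem 5.1(a). ∎

## Appendix D: Proof of Theorem 5.3

Let $\mathcal E$ be the event of Lemma A.4. In parts (b) and (c), intersect it with the event of Lemma 5.8. The choice of $\iota$ gives $\Pr(\mathcal E^c)\le1/(NT)$.

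**Step 1: the intermediate model.** Fix a step $t$. For each row $x$, let $\bar P_x$ be the average of the true rows at the visits used in $\widehat P_x$. If there are no such visits, let it be the true row at the start of the current period.

Define $M_t$ to equal $\widehat P$ on the passive rows of settled arms. On every other row, obtain it from $\widehat P_x$ and $\bar P_x$ by the clipping in Lemma A.3. The true models are fixed in advance, so $M_t$ is a function of the history. Within a short epoch it changes only at refreshes.

We claim that on $\mathcal E$ every row satisfies
$$H\cdot\mathrm{TV}(\widehat P_x,M_{t,x})\le b_x,\qquad\delta_{2\varepsilon}(M_{t,x},\bar P_x)=0.\tag{7}$$
For clipped rows, this follows from Lemmas A.3 and A.4 and from $\mathrm{TV}\le1$.

Now let $x=(i,s,0)$ belong to a settled arm and be estimated from $n$ samples. If $(s,y)\notin E_i$, then $\widehat P_x(y)=\bar P_x(y)=0$. Otherwise $n\widehat P_x(y)\ge\iota/\varepsilon^2$, and Lemma A.4 gives
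$$|\widehat P_x(y)-\bar P_x(y)|\le\varepsilon\bar P_x(y)+\varepsilon\widehat P_x(y)\le2\varepsilon\max\{\widehat P_x(y),\bar P_x(y)\}.$$
This proves (7).

**Step 2: distance to the true model.** For short epoch $j$, let $e_j$ be the sum of three terms:

- $2K\varepsilon$;
- the passive drift over short epochs $j-1$ and $j$;
- the active drift over the long epoch that contains $j$.

These numbers are deterministic. Writing $j(t)$ for the short epoch of step $t$, we have
$$\sum_te_{j(t)}\le2K\varepsilon T+2W_0D_0+W_1D_1.\tag{8}$$

We claim that $d_K(M_t,P_t)\le e_{j(t)}$ on $\mathcal E$. Take a minimizer in (1) for each one-step drift counted in $e_j$. Let $\eta$ be the sum of these minimizers, and let $\delta_i$ be the sum of the corresponding terms of arm $i$. Thus $e_j=K(2\varepsilon+\eta)+\sum_i\delta_i$.

Let $x$ be a row of arm $i$. By Lemma A.1, $\delta_\eta(P_{u,x},P_{t,x})\le\delta_i$ for every time $u$ that enters $\bar P_x$. Convexity gives $\delta_\eta(\bar P_x,P_{t,x})\le\delta_i$. With (7), this gives $\delta_{2\varepsilon+\eta}(M_{t,x},P_{t,x})\le\delta_i$, which proves the claim.

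**Step 3: one short epoch.** If $e_j>K/H$, every gap in epoch $j$ is at most $2KH^2\le2H^3e_j$.

Otherwise, call the epoch *calm*. Let $\Phi_t=\widehat V_t-V_{M_t}$, where $\widehat V_t$ is the value of the planning problem at step $t$. Put
$$\zeta_t=\mathbf P_t\Phi_t(\mathbf s_t,\mathbf a_t)-\Phi_t(\mathbf s_{t+1}).$$
On $\mathcal E$, Lemma 5.7 applies with $\widehat\Delta(\mathbf s_t,\mathbf a_t)=0$ and gives
$$\Delta_{P_t}(\mathbf s_t,\mathbf a_t)\le\zeta_t+\Phi_t(\mathbf s_{t+1})-\Phi_t(\mathbf s_t)+3Hb_t(\mathbf s_t,\mathbf a_t)+11H^3e_j.$$
An approximate planner adds its own gap here, which proves the first claim of Remark 4.1.

Let $N_j$ be the number of unsettled arms in the epoch, and let $f_j$ be the number of refreshes. By Lemma A.2, a refresh changes $\Phi_t$ uniformly by at most $2H^2+H\le3H^2$. Telescoping and Lemma 5.7(i) therefore give
$$\sum_{t\text{ in epoch }j}\big(\Phi_t(\mathbf s_{t+1})-\Phi_t(\mathbf s_t)\big)\le2H^2N_j+2KH^3+3H^2f_j.$$

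**Step 4: summation.** Let $\Lambda$ be a deterministic upper bound, valid on $\mathcal E$, for
$$\sum_jN_j+N\lceil T/W_1\rceil.$$
The bonus (3) is used for at most $S\Lambda$ pairs consisting of a row and a period. Each pair has at most $1+\log_2T\le\iota$ refreshes.

At the $k$-th visit within a period, $n_x\ge k/2$ if $k\ge2$. The bonus at that visit is thus at most $2HS\iota/(\varepsilon k)$, and this also holds for $k=1$. So each pair collects a total bonus of at most $2HS\iota^2/\varepsilon$.

The sum of $\zeta_t$ over calm epochs has mean zero, and $|\zeta_t|\le3NH^2$ always. Its expectation restricted to $\mathcal E$ is therefore at most $3NH^2T\Pr(\mathcal E^c)\le3H^2$. The regret on $\mathcal E^c$ contributes at most $2H^2$.

Combining these bounds with (8), we obtain
$$\operatorname{Reg}(T)\le11H^3\big(2K\varepsilon T+2W_0D_0+W_1D_1\big)+\frac{11H^2S^2\iota^2\Lambda}{\varepsilon}+2KH^3\Big\lceil\frac T{W_0}\Big\rceil+5H^2.\tag{9}$$

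**Step 5: tuning.** We choose the windows and an auxiliary number $X$ as follows.

- For part (a), take $W_0=W_1=\lceil N/(K\varepsilon^2)\rceil$ and $X=ND/K$. Use $N_j\le N$.
- For part (b), take $W_0=8\ell m$, $W_1=\lceil N/K\rceil W_0$ and $X=D_0+ND_1/K$. Use $N_1=N$, and $N_j\le8K\ell$ for $j\ge2$.

In both cases we may take $\Lambda=2N+2K\varepsilon^2T$. Setting $\ell=1$ in part (a), inequality (9) becomes
$$\operatorname{Reg}(T)\le CH^3S^2\iota^2\ell\Big(K\varepsilon T+\frac N\varepsilon+\frac X{\varepsilon^2}\Big).$$
Choose
$$\varepsilon=\sqrt{\frac N{KT}}+\Big(\frac X{KT}\Big)^{1/3}.$$
The expression in parentheses is then at most $2\sqrt{NKT}+2(K^2X)^{1/3}T^{2/3}$. This proves (a) and (b).

For part (c), keep the windows of part (b), and let $M_t$ equal the known rows on active actions. These rows satisfy (7) and cause no bonuses or refreshes. Charge the first short epoch $2KH^2W_0$, and omit it from Steps 3 and 4. We may then take $\Lambda=8K\ell T/W_0\le K\varepsilon^2T$, so
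$$\operatorname{Reg}(T)\le CH^3S^2\iota^2\ell\Big(K\varepsilon T+\frac{D_0+K}{\varepsilon^2}\Big).$$
Choose $\varepsilon=((D_0+K)/(KT))^{1/3}$.

If any of these choices gives $\varepsilon\ge1$, the claim follows from $\operatorname{Reg}(T)\le2KH^2T$, whatever parameters are used. ∎

## Appendix E: Proof of Theorem 5.4

**Instances.** Divide time into blocks of length $W\le T$. In each block, label every arm *good* independently with probability $\alpha=K/(2N)$, and *bad* otherwise.

The state of an arm contains a bit, which is its reward. The next bit is fair, except on the *special* rows of a good arm. We use three families.

| Family | Special rows | Chance that the next bit is 1 | $\kappa$ |
|---|---|---|---|
| I | active | $1/2+\theta$ | $K/N$ |
| II | passive | $1/2-\theta$ | $1$ |
| III | passive, directly after an activation | $1/2+\theta$ | $K/N$ |

In families I and II the bit is the whole state. In family III the state also records the previous action, which is initially passive. In each family, at most $\kappa N$ arms use a special row at any step. Set
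$$\theta=\tfrac1{64}\min\{1,(\kappa W)^{-1/2}\}.$$

All nonzero probabilities are at least $1/4$. Families I and II therefore satisfy Assumption 5.2 with $E_i=\mathcal S^2$ and $\ell=32$. In families II and III the active rows do not depend on the labels.

**Gaps.** Let $Z$ be the number of good arms in a block. If $Z\le K$, the budget does not bind in the frozen model, because bad arms gain nothing from activation. The joint gap is then the sum of the single-arm gaps.

In families I and II, leaving a good arm passive has gap $\gamma\theta$.

In family III, consider a good arm whose previous action was passive. It is optimal to alternate, starting with an activation, which gives extra value $\gamma^2\theta/(1-\gamma^2)$. Waiting one step loses a fraction $1-\gamma$ of this value, so it has gap $\gamma^2\theta/(1+\gamma)$.

Hence, when $Z\le K$, each good arm that is passive at both $t-1$ and $t$ contributes at least $\gamma^2\theta/2$ at step $t$, in all three families.

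Let $Y$ count the activations of good arms during a complete block. Let $Y_0$ count the good arms that were activated in the step just before it. Gaps are nonnegative, so their sum over the block is at least
$$\frac{\gamma^2\theta}2\big(WZ\mathbf 1\{Z\le K\}-2Y-Y_0\big).\tag{10}$$
The labels are independent of the past, so $\mathbb EY_0\le\alpha K\le KW/128$. Markov's inequality gives
$$\mathbb E\big[Z\mathbf 1\{Z\le K\}\big]=\sum_i\alpha\Pr(\text{fewer than $K$ arms other than $i$ are good})\ge K/4.$$

**Information.** Let $A_i$ count the activations of arm $i$ in the block. Let $n_i$ be its expected number of visits to special rows in the block, given that it is bad. Since $1-\alpha\ge1/2$,
$$\sum_i\mathbb E[A_i\mid i\text{ bad}]\le2KW,\qquad\sum_in_i\le2\kappa NW.$$

We have $\mathrm{kl}(1/2,1/2\pm\theta)\le3\theta^2$. Condition on all other labels, apply the chain rule, and then average by convexity. This bounds by $3\theta^2n_i$ the divergence of the history's law when $i$ is bad relative to its law when $i$ is good. Pinsker's inequality gives
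$$\mathbb E[A_i\mid i\text{ good}]\le\mathbb E[A_i\mid i\text{ bad}]+W\theta\sqrt{3n_i/2}.$$
Multiply by $\alpha$, sum over $i$, and apply the Cauchy–Schwarz inequality:
$$\mathbb EY\le KW\Big(\frac KN+\frac\theta2\sqrt{3\kappa W}\Big)\le\frac{KW}{32}.$$

The expectation of (10) is therefore at least $\gamma^2\theta KW/16$. Complete blocks cover at least half of the horizon, so some fixed choice of labels gives
$$\operatorname{Reg}(T)\ge\gamma^2\theta KT/32.\tag{11}$$

**Choice of $W$.** Family I with $W=T$ has no drift. For it, (11) gives $c\gamma^2\min\{KT,\sqrt{NKT}\}$.

Now let $\bar D>0$ be the bound on the relevant drift. This is $D_1$ for family I, and $D_0$ for families II and III. The other drift is zero. Put
$$\sigma=\min\Big\{1,\Big(\frac{\bar D}{\kappa KT}\Big)^{1/3}\Big\},\qquad W=\min\Big\{T,\Big\lceil\frac1{\kappa\sigma^2}\Big\rceil\Big\}.$$

Taking $\eta=2\theta$ in (1) shows that a change of labels has distance at most $2K\theta$. If $W=T$, there is no change. Otherwise $\theta\le\sigma/64$, and the total drift is at most
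$$2K\theta T/W\le\kappa KT\sigma^3\le\bar D.$$

In both cases $\kappa W\le2/\sigma^2$, so $\theta\ge\sigma/128$. Inequality (11) then gives
$$\operatorname{Reg}(T)\ge c\gamma^2\min\big\{KT,\ (K^2\bar D/\kappa)^{1/3}T^{2/3}\big\}.$$
Part (a) follows by taking the largest of the stationary bound and the bounds for families I and II. Family III gives part (b). ∎

## Appendix F: A Polynomial-Time Planner

We use the standard linear programming relaxation, as in [6, 7]. Let $L=\lceil H\ln N\rceil+1$. Starting from the current state, maximize the discounted reward over $L$ steps in $(\widehat P,R+b)$, subject to at most $K$ activations *in expectation* at each step.

This is a linear program in the per-arm occupation measures, with $O(NSL)$ variables. Rewards after these $L$ steps contribute at most $2NH^2\gamma^L\le2H^2$. The value of the program is therefore at least $\widehat V-2H^2$.

Run the resulting per-arm policies on independent virtual arms. Each real arm follows its virtual copy until a request for activation is refused. After that, the real arm stays passive and its copy is simulated. Refuse only as many requests as the budget requires.

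The number $Z_h$ of virtual requests at step $h$ is a sum of independent indicators with mean at most $K$. Its variance is also at most $K$, so $\mathbb E(Z_h-K)_+\le\sqrt K$. Each refusal at step $h$ loses at most $2H^2\gamma^h$.

This feasible policy is therefore within $2H^3\sqrt K+2H^2\le4H^3\sqrt K$ of $\widehat V$. The expected gap of its first action is no larger, and the planner returns that action. ∎
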